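# Compromise Solutions on Matroids with Arbitrarily Many Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compromise solution of a multicriteria problem is a feasible solution closest to the ideal point. We study compromise solutions among the bases of an arbitrary matroid, given by an independence oracle, when the number $k$ of linear criteria is part of the input. Scalarization guarantees a factor of $k$ for the maximum norm and $k^{1-1/p}$ for the $\ell^p$-norm.

We reduce this loss exponentially. A randomized polynomial time algorithm achieves the factor $O(\log^3 k\log\log k)$ for every weighted symmetric norm that can be evaluated efficiently. This includes the min-max regret problem with $k$ scenarios on every matroid. For the $\ell^p$-norm with fixed $p\ge2$ we obtain $O(\log^{1-1/p}k)$.

The algorithms do not approximate the Pareto set. They apply local search to probability distributions over bases, guided by a quantity that we call the width of a regret, and then merge samples into a single base.

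**Keywords:** Compromise Solutions, Matroids, Min-Max Regret, Local Search, Approximation

## 1 Introduction

### 1.1 Motivation

Yu [19] proposed to settle a conflict between several criteria by moving as close as possible to the point at which all of them are optimal. Büsing, Goetzmann and Matuschke [6] studied how well this distance can be approximated. For spanning trees they gave an approximation scheme (for the cornered norms defined below) that is polynomial for a fixed number of criteria. They also showed that several local search and greedy methods guarantee no more than optimizing the sum of the criteria. Their paper ends by asking for a direct algorithm, one that avoids approximating the Pareto set.

This question matters most when there are many criteria, such as the members of a large group or the scenarios of a robust model. Suppose that one element is chosen from each of $k/2$ pairs and that each element is charged by a criterion of its own. Then an approximate Pareto set needs all $2^{k/2}$ solutions, whatever the approximation factor. An algorithm that is polynomial in $k$ therefore has to be direct.

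The difficulty lies in subtracting the ideal point. Randomized rounding controls a sum of non-negative costs relative to its size. The distance to the ideal point, however, can be much smaller than the cost of any single element. We show how to overcome this on all matroids.

### 1.2 Definitions and Notations

Let $M$ be a matroid on a set $E$ of $n\ge2$ elements, with rank function $\operatorname{rk}$. The feasible solutions are its bases. A *swap* replaces one element of a base so that the result is again a base. The criteria are $c_1,\dots,c_k:E\to\mathbb Z$, with $c_j(B)=\sum_{e\in B}c_j(e)$. All criteria are minimized. Costs may have either sign, so maximization is included.

We write $[k]=\{1,\dots,k\}$, $z^+=\max\{z,0\}$, and $\chi^B$ for the incidence vector of $B$.

**Definition 1.1 (Regret).** The *ideal point* $y^*$ has the coordinates $y_j^*=\min_B c_j(B)$. The *regret* of a base in criterion $j$ is $R_j(B)=c_j(B)-y_j^*$, and $\mathbf R(B)=(R_1(B),\dots,R_k(B))$.

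**Definition 1.2 (Compromise Solution).** A *compromise solution* for a norm $\|\cdot\|$ is a base minimizing $\|\mathbf R(B)\|$. The minimum is denoted by OPT. A *$\rho$-approximation* is a base $B$ with $\|\mathbf R(B)\|\le\rho\cdot\mathrm{OPT}$.

**Assumptions:** The matroid is given by an independence oracle. Polynomial time means polynomial in $n$, $k$ and the encoding length of the costs. We assume $k\ge4$ and set $q=\lceil\log_2k\rceil$.

### 1.3 Considered Norms

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the $\ell^p$-norms and the cornered norms $\|y\|_\infty+\frac1p\|y\|_1$, the two families treated in [6]. Ordered weighted averages with non-increasing weights are further examples.

For $y\ge0$, let $\operatorname{top}_\ell(y)$ be the sum of the $\ell$ largest entries of $y$. Fan's dominance theorem [10] states that $\operatorname{top}_\ell(y)\le\operatorname{top}_\ell(y')$ for all $\ell\in[k]$ implies $\|y\|\le\|y'\|$ for every symmetric norm.

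A *weighted* norm first multiplies coordinate $j$ by a given rational number $\lambda_j\ge0$. Such weights can be moved into the costs, so all results below also hold for weighted norms.

### 1.4 Known Bounds and New Results

Minimizing $\sum_jc_j$ gives the factor $k^{1-1/p}$ for the $\ell^p$-norm [6]. The case $p=\infty$ is the min-max regret problem [1]. For spanning trees, Goerigk and Chassein [12] improved its factor from $k$ to $\varepsilon k$ for every fixed $\varepsilon>0$. We know of no published guarantee for min-max regret on general matroids that is sublinear in $k$.

More is known if the ideal point is not subtracted. For non-negative costs, Chekuri, Vondrák and Zenklusen [9] approximate $\min_B\max_jc_j(B)$ within $O(\log k/\log\log k)$. The follow-up [7] to [6] adds the norm of the reference point to the objective, so its guarantees do not bound the distance itself.

We prove the following.

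**Theorem 1.3.** *There is a randomized polynomial time algorithm that computes, for any matroid and any $k$ linear criteria, a list of bases such that the following holds with probability at least $1/2$. For every base $B^*$ the list contains a base $B$ with*
$$\|\mathbf R(B)\|\le O(\log^3k\,\log\log k)\cdot\|\mathbf R(B^*)\|$$
*for all symmetric norms simultaneously.*

For a symmetric norm that can be evaluated in polynomial time, it remains to pick the best base from the list.

**Theorem 1.4.** *For any matroid, any $k$ linear criteria and any rational $p\ge2$, an $O\big((p^2\log p\cdot\log k)^{1-1/p}\big)$-approximation for the $\ell^p$-norm can be computed in polynomial time with probability at least $1/2$.*

The hidden constants are absolute. For the Euclidean norm, the factor drops from $\sqrt k$ to $O(\sqrt{\log k})$.

A polylogarithmic factor is the right order of magnitude for Theorem 1.3. Kasperski and Zieliński [14] exclude the factor $O(\log^{1-\varepsilon}N)$ for min-max regret spanning trees of input size $N$, unless NP has quasi-polynomial time algorithms.

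Several ingredients have earlier sources. Local search with an auxiliary objective was used on matroids by Filmus and Ward [11]. Mastin et al. [18] minimize the regret of distributions over solutions. Guessing the top sums of an optimum follows Chakrabarty and Swamy [8], and maximum entropy rounding follows Asadpour et al. [3]. Our moment estimates use a product bound in the manner of Latała [15]. Their loss is linear in the depth of a recursion, as in the work of Li et al. [16] and Makarychev et al. [17] on paths with vector costs. The new ingredient is the width of a regret, which can be controlled both under swaps and under rounding.

**Structure of the paper.** Section 2 introduces the width. In Section 3 we compute a distribution over bases with small expected regrets and small widths. Section 4 turns it into one base, and Section 5 proves the two theorems.

## 2 The Width of a Regret

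Whenever we consider a single criterion, we omit its index. Let $v_1<v_2<\dots<v_{\bar t}$ be the values taken by $c$. For each *level* $t<\bar t$ set
$$S_t=\{e:c(e)\le v_t\},\qquad \delta_t=v_{t+1}-v_t,\qquad d_t(B)=\operatorname{rk}(S_t)-|B\cap S_t| .$$
The *deficiency* $d_t(B)$ is a non-negative integer. We have $c(B)=v_{\bar t}\operatorname{rk}(E)-\sum_t\delta_t|B\cap S_t|$, and the greedy base has deficiency zero at all levels. Hence
$$R(B)=\sum_t\delta_t\,d_t(B). \tag{2.1}$$

**Definition 2.1 (Width).** The *width* of $B$ in the given criterion is $W(B)=\sum_{t:\,d_t(B)>0}\delta_t$.

Thus the regret is the area under the deficiency profile, and the width is the length of its support. Clearly $W(B)\le R(B)$.

Brualdi's exchange theorem [5] states that for bases $B,B^*$ there is a bijection $\pi:B\setminus B^*\to B^*\setminus B$ such that each $B-e+\pi(e)$ is a base. We list these bases and add copies of $B$ until we have exactly $n$ bases $B^1,\dots,B^n$. They do not depend on the criterion, and
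$$\sum_{i=1}^n(\chi^{B^i}-\chi^B)=\chi^{B^*}-\chi^B. \tag{2.2}$$

At a level where $B$ is already deficient, many of these swaps may increase the deficiency while many others decrease it. At a level with deficiency zero no such cancellation is possible. This is why the width behaves better than the regret.

**Lemma 2.2.** *Let $g\ge0$ be non-decreasing and $G(B)=R(B)\,g(W(B))$. Write $R=R(B)$, $W=W(B)$ and $a=R(B^*)$. There are $\nu_1,\dots,\nu_n\ge0$ with $\sum_i\nu_i\le a$ and*
$$\sum_{i=1}^n\big(G(B^i)-G(B)\big)\le(a-R)\,g(W)+\sum_{i=1}^n(2R+\nu_i)\big(g(W+\nu_i)-g(W)\big). \tag{2.3}$$

*Proof.* Let $\nu_i$ be the sum of $\delta_t$ over the levels with $d_t(B)=0<d_t(B^i)$. If $d_t(B)=0$, then (2.2) gives $\sum_id_t(B^i)=d_t(B^*)$. With (2.1) this shows $\sum_i\nu_i\le a$.

By definition, $W(B^i)\le W+\nu_i$. A swap changes each deficiency by at most one, so $R(B^i)\le R+W+\nu_i\le2R+\nu_i$. Therefore
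$$G(B^i)\le R(B^i)\,g(W)+(2R+\nu_i)\big(g(W+\nu_i)-g(W)\big).$$
Subtract $G(B)$ and sum over $i$, using $\sum_i(R(B^i)-R)=a-R$ from (2.2). ∎

The next example shows what can happen if local search uses the distance itself.

**Proposition 2.3.** *On binary matroids, a base that no swap improves in the Euclidean norm can have distance $2^{\Omega(k)}\cdot\mathrm{OPT}$ to the ideal point.*

*Proof.* Let $s\ge2$ be even and $N=2^s$. The elements are the unit vectors $e_i$ of $\mathbb F_2^N$ and the vectors $f_i=\mathbb 1+e_i$, indexed by $i\in\{0,1\}^s$. Both $B=\{e_i\}$ and $B^*=\{f_i\}$ are bases, since $N$ is even.

For each bit position and each bit value, introduce a criterion with cost $0$ on the elements whose index has this bit, and cost $\sqrt N$ on the others. The elements of cost $0$ have rank $N/2+1$, so both bases have regret $\sqrt N$. A last criterion has cost $1$ on $B$ and $0$ on $B^*$. Thus $k=2s+1$.

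A swap replaces $e_i$ by some $f_{i'}$ with $i'\ne i$. For each bit in which $i$ and $i'$ differ, two regrets change from $(\sqrt N,\sqrt N)$ to $(2\sqrt N,0)$. This adds $2N$ to the squared distance, while the last criterion saves only $2N-1$. So $B$ is locally optimal. Its squared distance is $2sN+N^2$, and that of $B^*$ is $2sN$. ∎

## 3 Local Search on Mixtures

### 3.1 The General Procedure

A *mixture* $\mu$ is a probability distribution over bases, and a bar denotes expectation under $\mu$. A *potential* $\Psi(\mu)\ge0$ is a convex function of $D$ such expectations, where $D$ is polynomially bounded. We define two explicit potentials below.

> **Algorithm 1: Local search on mixtures**
>
> **Input:** A matroid and a potential $\Psi$
>
> **Output:** A mixture of at most $D+1$ bases
>
> 1. Let $\mu=\mu_0$ consist of one arbitrary base.
> 2. Repeat the following $\lceil2n\ln(1+\Psi(\mu_0))\rceil$ times:
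>    - Let $\mathcal N$ consist of the bases in the support of $\mu$ and all bases one swap away from them.
>    - Replace $\mu$ by a mixture on $\mathcal N$ that minimizes $\Psi$ up to an additive error of $1/n$.
>    - Reduce the support to at most $D+1$ bases, keeping the $D$ expectations.
> 3. Return $\mu$.

Each iteration solves a convex program over a simplex of polynomial dimension and applies Carathéodory's theorem. Both take polynomial time [13]. Only the support is passed on to the next iteration, so encoding lengths do not accumulate. Non-integral powers are evaluated precisely enough to stay within the error $1/n$.

For the analysis, fix a base $B^*$. Let $\mu'$ be obtained from $\mu$ by drawing $B\sim\mu$ and then one of $B^1,\dots,B^n$ uniformly at random. By (2.2), each criterion satisfies
$$\bar R'=(1-\tfrac1n)\bar R+\tfrac an,\qquad\text{where } a=R(B^*). \tag{3.1}$$
Moreover, $n(\bar G'-\bar G)$ is the expectation of the left-hand side of (2.3).

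**Lemma 3.1.** *Let $\zeta\ge1$. If $\Psi(\mu')\le(1-\frac1{2n})\Psi(\mu)+\frac\zeta n$ for all $\mu$, then Algorithm 1 returns a mixture with $\Psi\le5\zeta$.*

*Proof.* The mixture $\mu'$ is supported on $\mathcal N$. So an iteration turns the value $\Psi$ into at most $(1-\frac1{2n})\Psi+\frac{2\zeta}n$. After $i$ iterations the value is at most $e^{-i/(2n)}\Psi(\mu_0)+4\zeta$. ∎

### 3.2 A Potential for Symmetric Norms

Let $L$ be the set of powers of two in $[k]$, and suppose $\mathbf R(B^*)\ne0$. The *profile* of $B^*$ consists of the numbers $\tau_\ell\in2^{\mathbb Z}$, $\ell\in L$, with
$$\tau_\ell/2<\operatorname{top}_\ell(\mathbf R(B^*))/\ell\le\tau_\ell .$$
We have $\tau_{2\ell}\in\{\tau_\ell,\tau_\ell/2\}$, and there are polynomially many choices for $\tau_1$. Hence all candidate profiles can be enumerated in polynomial time.

For a threshold $\tau>0$ and one criterion, define
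$$g(z)=\min\Big\{1,\ 2^{-q}\Big(1+\frac z{16q\tau}\Big)^q\Big\},\qquad G=R\,g(W),\qquad \psi(\mu)=\max\{2(\bar R-\tau),\ \bar G\}.$$
The function $g$ is non-decreasing and $\frac1{16\tau}$-Lipschitz, and it satisfies
$$g(0)\le\tfrac1k,\qquad g(z+\nu)\le e^{\nu/(16\tau)}g(z),\qquad g(z)=1\ \text{ for }z\ge16q\tau. \tag{3.2}$$
Write $\psi_{j,\ell}$ for the function $\psi$ of criterion $j$ and threshold $\tau_\ell$. The potential is
$$\Psi=\sum_{\ell\in L}\frac1{\ell\tau_\ell}\sum_{j\in[k]}\psi_{j,\ell}. \tag{3.3}$$

**Lemma 3.2.** *If $(\tau_\ell)$ is the profile of a base $B^*$, then Algorithm 1 with potential (3.3) returns a mixture with $\Psi\le25|L|$.*

*Proof.* Fix a criterion and a threshold $\tau$. Let $\eta=2\tau/k$ if $a\le\tau$, and $\eta=3a$ otherwise. We claim that
$$\psi(\mu')\le(1-\tfrac1{2n})\psi(\mu)+\tfrac\eta n. \tag{3.4}$$
The term $2(\bar R'-\tau)$ obeys this bound by (3.1). It remains to bound $\bar G'$.

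*Case 1: $a\le\tau$.* By (3.2), $g(W+\nu_i)-g(W)\le g(W)\,\nu_i/(8\tau)$. The right-hand side of (2.3) is therefore at most
$$g(W)\big(a-R+\tfrac18(2R+a)\big)=-\tfrac12G+g(W)\big(\tfrac98a-\tfrac14R\big).$$
The last term is positive only if $W\le R<\frac92\tau$. In that case $g(W)\le e^{9/32}/k$, so the term is at most $2\tau/k$. Taking expectations gives the claim.

*Case 2: $a>\tau$ and $\bar R\le8\tau$.* We use $g\le1$ and the Lipschitz bound. The right-hand side of (2.3) is at most $-G+2a+Ra/(8\tau)$. Its expectation is at most $-\bar G+3a$.

*Case 3: $a>\tau$ and $\bar R>8\tau$.* Then $\bar R'\ge4\tau$, so $\bar G'\le\bar R'\le2(\bar R'-\tau)$, which is already bounded.

This proves (3.4). Fewer than $\ell$ regrets of $B^*$ exceed $\tau_\ell$, and their sum is at most $\ell\tau_\ell$. So for threshold $\tau_\ell$, the numbers $\eta$ of all criteria sum to at most $2\tau_\ell+3\ell\tau_\ell\le5\ell\tau_\ell$. Now apply Lemma 3.1 with $\zeta=5|L|$. ∎

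### 3.3 A Potential for the $\ell^p$-Norm

Let $2\le p\le q+1$, $r=p-1$ and $\gamma=1/(68r)$. For each criterion define
$$g(z)=(\gamma z)^r,\qquad G=R\,g(W),\qquad\psi=\bar R^{\,p}+\bar G,\qquad\text{and let }\ \Psi=\sum_j\psi_j. \tag{3.5}$$

**Lemma 3.3.** *If $\mathrm{OPT}>0$ for the $\ell^p$-norm, then Algorithm 1 with potential (3.5) returns a mixture with $\Psi\le10\,\mathrm{OPT}^p$.*

*Proof.* Let $B^*$ be a compromise solution. Since $g$ is convex, $\sum_i(g(W+\nu_i)-g(W))\le g(W+a)-g(W)$. The right-hand side of (2.3) is thus at most
$$(2R+a)\,g(W+a)-3G. \tag{3.6}$$

*Case 1: $W\ge16ra$.* Then $a\le R/16$ and $g(W+a)\le e^{1/16}g(W)$. So (3.6) is at most $-G/2$.

*Case 2: $W<16ra$.* Then $g(W+a)\le(17r\gamma a)^r\le a^r/4$. So (3.6) is at most $-G/2+\frac12Ra^r+\frac14a^p$.

Take expectations and use $\bar Ra^r\le\bar R^p+a^p$. By (3.1) and convexity, we also have $n((\bar R')^p-\bar R^p)\le a^p-\bar R^p$. Together,
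$$n\big(\psi(\mu')-\psi(\mu)\big)\le-\tfrac12\psi(\mu)+2a^p .$$
Regrets are integral, so $\mathrm{OPT}\ge1$. Lemma 3.1 applies with $\zeta=2\,\mathrm{OPT}^p$. ∎

## 4 From Mixtures to a Single Base

A base drawn from one of these mixtures can still have a large regret, because its deficiency can be large on a narrow range of levels. We flatten such profiles by repeatedly merging independent samples. The main task is to show that the widths grow only slowly in this process.

### 4.1 Merging Bases

For a matroid and $\theta\in\mathbb R^E$, let $P_\theta$ be the distribution that gives each base $B$ a probability proportional to $e^{\theta(B)}$. We use two published results.

- (i) For every $S\subseteq E$, the distribution of $|B\cap S|$ under $P_\theta$ is log-concave and its support is an interval. Indeed, by Brändén and Huh [4], the generating polynomial of the bases is Lorentzian, non-negative linear substitutions preserve this property, and the coefficients of a bivariate Lorentzian polynomial are log-concave without internal zeros.
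- (ii) Given one base and a test for bases, $P_\theta$ can be sampled within total variation distance $\xi$ in time polynomial in $n$, $\|\theta\|_\infty$ and $\log(1/\xi)$. This is due to Anari, Liu, Oveis Gharan and Vinzant [2].

**Lemma 4.1.** *Let $X$ have a log-concave distribution whose support is a finite interval of non-negative integers, and let $m=\mathbb EX$. For $A,\alpha\ge0$ and $s\ge1$,*
$$\mathbb E[X(A+\alpha X)^s]\le m\big(A+3s\alpha(1+m)\big)^s .$$

*Proof.* Assume $m>0$, and let $Y$ be geometric on $\{0,1,\dots\}$ with mean $m$. By log-concavity, the integers $i$ with $\Pr[X=i]>\Pr[Y=i]$ form an interval. For a convex function $f$, choose an affine function $f_0$ with $f\le f_0$ on this interval and $f\ge f_0$ outside it. Then $\mathbb E(f-f_0)(X)\le\mathbb E(f-f_0)(Y)$, and hence $\mathbb Ef(X)\le\mathbb Ef(Y)$. For $N=\lceil s\rceil$ this gives
$$\mathbb EX^{N+1}\le\mathbb E[Y(Y+1)\cdots(Y+N)]=(N+1)!\,m(1+m)^N .$$

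Let $\hat X$ take the value $i$ with probability $i\Pr[X=i]/m$. Then
$$(\mathbb E\hat X^s)^{1/s}\le(\mathbb E\hat X^N)^{1/N}\le(N+1)(1+m)\le3s(1+m).$$
The left-hand side of the claim equals $m\,\mathbb E(A+\alpha\hat X)^s$, so Minkowski's inequality completes the proof. ∎

**Lemma 4.2 (Merging).** *Given bases $B_1,\dots,B_b$ and $\varepsilon\in(0,1]$, there is a random base $B$ with the following properties in every criterion. Let $R_{\rm av}=\frac1b\sum_iR(B_i)$ and $W_{\rm sum}=\sum_iW(B_i)$. Then $W(B)\le W_{\rm sum}$, and for all $A,\alpha\ge0$ and $s\ge1$,*
$$\mathbb E\big[R(B)(A+\alpha R(B))^s\big]\le(1+\varepsilon)R_{\rm av}\big(A+3s\alpha(2R_{\rm av}+W_{\rm sum})\big)^s. \tag{4.1}$$
*It can be sampled within total variation distance $\xi$ in time polynomial in the input size, $b$, $1/\varepsilon$ and $\log(1/\xi)$.*

*Proof.* Call a level of any criterion *tight* if all $B_i$ have deficiency zero there. The bases with deficiency zero at all tight levels are the bases of maximum weight for the weight vector $\sum\chi^{S_t}$, summed over the tight levels. They are therefore the bases of a matroid $M'$, and they are easy to recognize. We draw $B$ from a distribution $P_\theta$ on $M'$. The non-tight levels of a criterion have total length at most $W_{\rm sum}$, so $W(B)\le W_{\rm sum}$.

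To choose $\theta$, let $x=\frac1b\sum_i\chi^{B_i}$ and $f(\theta)=\ln\sum_Be^{\theta(B)}-\theta^{\mathsf T}x$, where the sum runs over the bases of $M'$. Then $f\ge0$, $f(0)\le n$ and $\nabla f=\mathbb E\chi^B-x$. The Hessian is the covariance matrix of $\chi^B$, so its norm is at most $n$.

Set $\eta=\varepsilon/(5bn)$ and start at $\theta=0$. By sampling, compute an estimate $v$ with $\|v-\nabla f\|_2\le\eta$. Stop if $\|v\|_2<4\eta$. Otherwise replace $\theta$ by $\theta-v/n$ and repeat. Each step lowers $f$ by at least
$$\tfrac1n\big(\tfrac12\|v\|_2^2-\eta\|v\|_2\big)\ge4\eta^2/n .$$
So after at most $n^2/\eta^2$ steps we have $\|\mathbb E\chi^B-x\|_1\le\varepsilon/b$. By (ii) and Hoeffding's inequality, this takes polynomial time and fails with probability at most $\xi/2$. The base $B$ of the lemma is an exact sample from $P_\theta$, conditioned on success. By (ii), the final sample can be drawn with an additional error of $\xi/2$.

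Fix such a $\theta$, and let $m_t=\mathbb E\,d_t(B)$. At a non-tight level the average of the $d_t(B_i)$ is at least $1/b$, so $m_t$ exceeds it by a factor of at most $1+\varepsilon$. With all sums taken over the non-tight levels,
$$\sum_t\delta_tm_t\le(1+\varepsilon)R_{\rm av},\qquad Z:=\sum_t\delta_t(1+m_t)\le W_{\rm sum}+2R_{\rm av}.$$
If $Z=0$, then $R(B)=0$. Otherwise $R(B)$ is the convex combination of the numbers $Zd_t(B)/(1+m_t)$ with coefficients $\delta_t(1+m_t)/Z$. As $y\mapsto y(A+\alpha y)^s$ is convex,
$$R(B)(A+\alpha R(B))^s\le\sum_t\delta_t\,d_t(B)\Big(A+\frac{\alpha Z}{1+m_t}\,d_t(B)\Big)^s .$$
By (i) and Lemma 4.1, the expectation is at most $\sum_t\delta_tm_t(A+3s\alpha Z)^s$. This implies (4.1). ∎

We perform only polynomially many merges, so their total sampling error can be made negligible. From now on we treat them as exact.

### 4.2 One Round of Merging

A *round of arity $b$* replaces a random base by the merge of $b$ independent copies of it.

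To analyze a fixed criterion, we attach a random mark $I\in\{0,1\}$ to each base. The base is *clean* if $I=1$ and *dirty* otherwise. The algorithm does not use the marks. They allow us to bound high moments for clean bases and only the first moment for dirty ones. Define
$$m=\mathbb ER,\qquad u=\mathbb E[(1-I)R],\qquad F_s(\alpha,\beta)=\mathbb E\big[IR\,(1+\alpha R+\beta W)^s\big].$$
In this subsection, primes refer to the output of the round.

**Lemma 4.3.** *Let $r\ge1$ and $\beta^*>0$. The output of a round can be marked so that the following hold.*

- (a) $m'\le(1+\varepsilon)m$.
- (b) $u'\le(1+\varepsilon)\,u\,\exp(2rb\beta^*m)$.
- (c) *Let $s\in[1,r]$ and $\alpha,\beta\ge0$ be such that $\tilde\alpha=6s\alpha/b$ and $\tilde\beta=\beta+3s\alpha$ are at most $\beta^*$. Then, with $F=F_s(\tilde\alpha,\tilde\beta)$,*
$$F'_s(\alpha,\beta)\le(1+\varepsilon)\,F\,\exp\big(2rb\beta^*(F+3m)\big).$$

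*Proof.* Let $R_i,W_i,I_i$ belong to the $i$-th input. Call an input *harmful* if it is dirty and $R_i>1/(2r\beta^*)$. By Markov's inequality, this has probability at most $2r\beta^*u$.

If some input is harmful, or all $R_i$ are zero, mark the output dirty. Otherwise mark it clean with probability $\sum_iI_iR_i/\sum_iR_i$. Given the inputs, this choice is made independently of the merge.

Taking $A=1$ and $\alpha=0$ in (4.1) gives (a). It also gives
$$u'\le(1+\varepsilon)\Big(u+\mathbb E\big[I_1R_1\cdot\mathbf 1[\text{one of the inputs }2,\dots,b\text{ is harmful}]\big]\Big).$$
By independence, the expectation is at most $m\cdot b\cdot2r\beta^*u$. This proves (b).

For (c), let $z_i=\tilde\alpha R_i+\tilde\beta W_i$, and let $J_i$ indicate that input $i$ is not harmful. Apply (4.1) with $A=1+\beta W_{\rm sum}$. Using symmetry and $1+\sum_iz_i\le\prod_i(1+z_i)$, we get
$$F'_s(\alpha,\beta)\le(1+\varepsilon)\,\mathbb E\Big[I_1R_1\prod_iJ_i(1+z_i)^s\Big]\le(1+\varepsilon)\,F\cdot\big(\mathbb E[J_1(1+z_1)^s]\big)^{b-1}.$$
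Since $z_1\le2\beta^*R_1$, we have $(1+z_1)^s\le1+2r\beta^*R_1(1+z_1)^s$. If input 1 is dirty but not harmful, then $z_1\le1/r$ and so $(1+z_1)^s\le3$. Hence $\mathbb E[J_1(1+z_1)^s]\le1+2r\beta^*(F+3m)$, and (c) follows. ∎

### 4.3 How to Choose the Arities

By (c), a round of arity $12s$ doubles the coefficient of $R$ that we can afford in the $s$-th moment. The loss in a round is proportional to its arity. We therefore start with small arities and low moments and increase both in phases.

For a parameter $1\le r\le q$, let $h=\lceil\log_2r\rceil$. For $i=0,\dots,h$ set
$$s_i=\min\{2^i,r\},\qquad b_i=12\cdot2^i,\qquad T_i=\lceil4q/2^i+\log_2r\rceil .$$

> **Algorithm 2: Repeated merging**
>
> **Input:** A mixture $\mu$ and a parameter $r\in[1,q]$
>
> **Output:** A base
>
> 1. Delete from $\mu$ every base with $R_j(B)>2k\bar R_j$ for some $j$, and renormalize.
> 2. For $i=0,\dots,h$, apply $T_i$ rounds of arity $b_i$, with $\varepsilon=1/(10\sum_iT_i)$.
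> 3. Return one sample of the resulting distribution, generated recursively.

The recursion tree has $\prod_ib_i^{T_i}$ leaves. The logarithm of this number is $O(q+\log^3(2r))=O(q)$, so the running time is polynomial. Define
$$\Gamma=\sum_ib_iT_i,\qquad \Lambda=6000\,r^2\,\Gamma .$$
Then $\Gamma\ge48q$ and $\Gamma=O(q\log(2r))$.

**Theorem 4.4.** *In every criterion, the output of Algorithm 2 has expected regret at most $4\bar R$. Moreover, let $\Delta>0$ satisfy $\Delta\ge2\bar R$, let $\beta^*=1/(1000r\Gamma\Delta)$, and let $\mathcal C$ be a set of bases with*
$$\mathbb E_\mu\big[\mathbf 1_{B\in\mathcal C}\,R\,(1+\beta^*W)^r\big]\le3\Delta. \tag{4.2}$$
*Then the output can be marked so that*
$$\mathbb E[IR^{r+1}]\le72\,\Lambda^r\Delta^{r+1},\qquad \mathbb E[(1-I)R]\le4\,\mathbb E_\mu[\mathbf 1_{B\notin\mathcal C}\,R]+144\Delta/k .$$

*Proof.* By Markov's inequality, Step 1 deletes at most half of the probability. So it at most doubles every non-negative expectation. Lemma 4.3(a) now gives the first claim, and it shows that $m\le2\Delta$ throughout.

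Initially, mark the bases in $\mathcal C$ clean. After Step 1 we have
$$F_r(0,\beta^*)\le6\Delta,\qquad u\le2\,\mathbb E_\mu[\mathbf 1_{B\notin\mathcal C}R],\qquad R\le k\Delta .$$
Let $\alpha^*=\beta^*/(6r)=1/(\Lambda\Delta)$. In each round we mark as in Lemma 4.3. In addition, at the start of phase $i$ we declare a base dirty if $\alpha^*R>H_i:=2^{4q/2^i}$. This never increases $F_s$, and it has no effect for $i=0$.

As long as $F\le72\Delta$, the factor lost in Lemma 4.3(b) or (c) is at most $(1+\varepsilon)e^{0.156\,b/\Gamma}$. The product of these factors over all rounds is at most $e^{0.256}<2$. Applying (c) with $\alpha=0$, we see by induction that
$$F_r(0,\beta^*)\le12\Delta\quad\text{at all times.} \tag{4.3}$$

Next we show that
$$F_{s_i}(\alpha^*,0)\le72\Delta\quad\text{at the end of phase }i. \tag{4.4}$$
When $v$ rounds of the phase remain, consider
$$\Phi_v=F_{s_i}\big(2^{-v}\alpha^*,\ (1-2^{-v})\beta^*\big).$$
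At the start of the phase, clean bases satisfy $2^{-T_i}\alpha^*R\le1/r$. By (4.3),
$$\Phi_{T_i}\le(1+1/r)^r\cdot12\Delta\le36\Delta .$$
We have $6s_i/b_i\le\frac12$ and $3s_i\alpha^*\le\beta^*/2$. So when (c) is applied to $\Phi_v$, the quantity $F$ is at most $\Phi_{v+1}$. By induction, the values stay below $2\cdot36\Delta$, which proves (4.4). For $i=h$ we have $s_h=r$, and the bound on $\mathbb E[IR^{r+1}]$ follows.

By (4.4), the additional marking at the start of a phase $i\ge1$ increases $u$ by at most $72\Delta/H_i^{s_{i-1}}\le72\Delta/k^2$. There are $h\le k$ such phases, and all rounds together multiply $u$ by at most 2. This gives the second bound. ∎

## 5 Approximation of Compromise Solutions

If some base attains the ideal point, then minimizing $\sum_jc_j$ finds one. We always include this minimizer among the candidates, so we may assume that no base attains the ideal point.

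### 5.1 Symmetric Norms

*Proof of Theorem 1.3.* For each candidate profile, run Algorithm 1 with potential (3.3) and then Algorithm 2 with $r=q$. Here $\Lambda=O(\log^3k\log\log k)$. Suppose that the profile belongs to a base $B^*$, and let $B$ be the output. We claim that for all $j\in[k]$ and $\ell\in L$,
$$\mathbb E\big(R_j(B)-8\Lambda\tau_\ell\big)^+\le4\psi_{j,\ell}+864\,\tau_\ell/k. \tag{5.1}$$
Fix $j$ and $\ell$, and omit these indices.

*Case 1: $\bar R>2\tau$.* Then $\bar R\le2(\bar R-\tau)\le\psi$. Theorem 4.4 gives $\mathbb ER(B)\le4\psi$.

*Case 2: $\bar R\le2\tau$.* Let $\Delta=4\tau$, and let $\mathcal C$ consist of the bases with $W\le16q\tau$. On $\mathcal C$ we have $\beta^*W\le1/r$, so (4.2) holds. Outside $\mathcal C$ we have $g(W)=1$, so $\mathbb E_\mu[\mathbf 1_{B\notin\mathcal C}R]\le\bar G\le\psi$. Theorem 4.4 yields
$$\mathbb E\big(R(B)-2\Lambda\Delta\big)^+\le\frac{\mathbb E[IR^{q+1}]}{(2\Lambda\Delta)^q}+\mathbb E[(1-I)R]\le\frac{72\Delta}k+4\psi+\frac{144\Delta}k .$$

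This proves (5.1). Together with Lemma 3.2, it gives
$$\mathbb E\sum_{\ell\in L}\frac1{\ell\tau_\ell}\sum_j\big(R_j(B)-8\Lambda\tau_\ell\big)^+\le100|L|+1728\le\Lambda/4 .$$
So with probability at least $3/4$, the double sum is at most $\Lambda$. In this event, every $\ell\in L$ satisfies
$$\operatorname{top}_\ell(\mathbf R(B))\le8\Lambda\ell\tau_\ell+\sum_j\big(R_j(B)-8\Lambda\tau_\ell\big)^+\le9\Lambda\ell\tau_\ell\le18\Lambda\operatorname{top}_\ell(\mathbf R(B^*)).$$
Rounding an arbitrary $\ell\in[k]$ down to a power of two loses a factor of at most 2. By Fan's theorem, $\|\mathbf R(B)\|\le36\Lambda\|\mathbf R(B^*)\|$ for every symmetric norm.

The event above depends on $B^*$ only through its profile. There are polynomially many profiles, so logarithmically many repetitions per profile serve all bases $B^*$ with probability at least $1/2$. ∎

### 5.2 The $\ell^p$-Norm

*Proof of Theorem 1.4.* If $p>q+1$, then $(p^2\log p\log k)^{1/p}=O(1)$, and the $\ell^p$-norm is within a factor of 2 of the maximum norm. The claim then follows from Theorem 1.3.

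Otherwise, run Algorithm 1 with potential (3.5) and then Algorithm 2 with $r=p-1$. Here $\Lambda=O(p^2\log p\log k)$. Set $\Delta_j=2\psi_j^{1/p}$. By Lemma 3.3, $(\sum_j\Delta_j^p)^{1/p}=O(\mathrm{OPT})$. A criterion with $\psi_j=0$ has regret zero in the output, by the first claim of Theorem 4.4.

Fix any other criterion, and let $\mathcal C$ be the set of all bases. Since $\Gamma\ge r$, we have $\beta^*\le\gamma/(r\psi^{1/p})$. Hence
$$(1+\beta^*W)^r\le e\cdot\max\{1,\ \gamma W/\psi^{1/p}\}^r .$$
The left-hand side of (4.2) is therefore at most $e(\bar R+\bar G/\psi^{r/p})\le e\Delta$, and Theorem 4.4 applies.

Split each regret of the output $B$ into its clean and its dirty part. The triangle inequality and Jensen's inequality give
$$\mathbb E\|\mathbf R(B)\|_p\le\Big(72\Lambda^{p-1}\sum_j\Delta_j^p\Big)^{1/p}+\frac{144}k\sum_j\Delta_j=O(\Lambda^{1-1/p})\cdot\mathrm{OPT}.$$
Markov's inequality completes the proof. ∎

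## 6 Conclusion and Open Questions

On every matroid, the distance to the ideal point in a weighted symmetric norm can be approximated within a factor polylogarithmic in the number of criteria. The swap neighborhood is strong enough for this once it is applied to mixtures, guided by the width, and followed by merging. This gives a direct algorithm of the kind asked for in [6], although not an approximation scheme, which [14] rules out for an unbounded number of criteria.

We do not claim that our factors are tight. For the maximum norm, the exponent of the logarithm is 3 here and essentially 1 in the known hardness result. For the Euclidean norm, it is open whether all matroids admit a constant factor. Our factor $\sqrt{\log k}$ comes entirely from the number of merging rounds.

Finally, the running time is a polynomial of high degree, and the merges are randomized. It would be interesting to obtain similar guarantees deterministically or with a practical running time.
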